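# TWO VARIABLES PER INEQUALITY ON POLYNOMIALLY MANY PROCESSORS: A CONDITIONAL ALMOST-LINEAR TIME LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility of a linear system with $n$ variables and at most two variables per inequality can be decided in polylogarithmic time by quasi-polynomially many processors, and in $\tilde O(n)$ time by polynomially many. The second bound is shown to be optimal up to a factor $n^{\varepsilon}$, under a hypothesis introduced here. The hypothesis says that labeling a tree of large arity, a one-bit variant of a known proof of sequential work, cannot be substantially sped up by a fixed polynomial number of processors. Its black-box form is proved. The main result is an unconditional reduction from tree labeling to acyclic monotone systems, in which the number of inequalities is almost linear when the arity is large and the labeling rules are small. The conditional lower bound extends to identifying fat polytopes and to deterministic Markov decision processes with nonuniform discounts.

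**Key words.** linear programming, two variables per inequality, parallel computation, lower bounds

**AMS subject classifications.** 68Q17, 68W10, 90C05, 90C40

## 1. Introduction.

We study the parallel time needed to decide feasibility of a linear system in which each inequality involves at most two variables. The system has $n$ variables, $m$ inequalities, and binary length $N$. Following Shostak [23], it is viewed as a graph whose vertices are the variables. It is *monotone* if each inequality on two variables can be written as $x_i\le ax_j+b$ with $a>0$. We call a monotone system *acyclic* if $j<i$ in each such inequality. The notation $\tilde O$ hides polylogarithmic factors, and logarithms are to base 2.

Nelson [21] showed that Fourier–Motzkin elimination needs only $mn^{O(\log n)}$ inequalities on these systems. Aspvall and Shiloach [1] gave a polynomial algorithm, and Megiddo [18] a strongly polynomial one. Hochbaum and Naor [14] made elimination itself run in $O(mn^2\log m)$ time; see [8], [15] for related bounds. They regard their algorithm as the linear counterpart of resolution for 2-SAT, a problem that lies in NC. However, they remove Nelson's factor $n^{\log n}$ by locating each variable among its breakpoints before eliminating it, and one location query takes on the order of $n$ successive rounds of propagation.

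The same alternative appears in parallel algorithms. Lueker, Megiddo, and Ramachandran [17] keep all breakpoints, and obtain polylogarithmic time with $mn^{O(\log n)}$ processors. Cohen and Megiddo [8] locate the variables, and obtain $\tilde O(n)$ time with $\tilde O(mn)$ processors. Whether the problem is in NC is among the open problems of [13, Appendix B]. The usual way to a negative answer is unavailable: by [17], P-completeness would give every problem in P circuits of polylogarithmic depth and quasi-polynomial size.

We show, under a hypothesis described below, that the $n$ rounds cannot be avoided. *For no $\varepsilon>0$ can polynomially many processors decide feasibility in time $(n+m)^{1-\varepsilon}(\log N)^{O(1)}$, or in time $O(N^{1/2-\varepsilon})$* (Theorem 3.7). Thus the hypothesis determines the exponent of parallel time in terms of $n$, and the exponent in [8] is optimal. The bound holds for acyclic monotone systems, which a single processor solves with $O(n+m)$ arithmetic operations.

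The hypothesis concerns a complete $B$-ary tree with $T$ leaves. Each leaf computes one bit, by a small branching program, from the bits at the left siblings of its ancestors. This is the dependency pattern in the proof of sequential work of Cohen and Pietrzak [7], who use long labels on a binary tree. We prove that if the programs are replaced by random oracles, then $T^c$ processors need $T^{1-\varepsilon}$ rounds once $B$ is large (Theorem 2.2). The hypothesis is that the same holds in the worst case when the programs are given explicitly. We do not know how to derive it from $\mathrm P\ne\mathrm{NC}$. An unconditional proof of our lower bound would separate these two classes.

The reduction itself is unconditional (Theorem 3.6). For leaf programs of size $s\le T$, it produces $O(T^{1+9/\log B}s^3)$ inequalities. Since it is almost linear, it transfers exponents of parallel time, as do the reductions in Condon's theory of strict P-completeness [9].

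The closest earlier constructions count breakpoints. Carstensen [6] and Mulmuley and Shah [19] built parametric shortest path instances with $n^{\Omega(\log n)}$ breakpoints; see [12] for a full account. Mulmuley and Shah deduced an $\Omega(\log n)$ time bound in a restricted PRAM model. Foschini, Hershberger, and Suri [11] transferred the breakpoint bound to compositions of linear functions, which is our setting.

Our task is to compute with such breakpoints. We store the bits needed by a leaf in a single number, at widely separated scales. A monotone system can apply only increasing concave functions to this number, so reading a coarse bit distorts all the finer ones. The main step, Lemma 3.4, controls the distortion *exactly*. Its multiplicative cost per level of the tree is an absolute constant, however many bits that level holds.

Several known ideas enter the proof. As in [6], [19], and in catalytic computation [5], wires that already carry data also serve as scratch space. We arrange this with a Følner set [10] of the affine group; such sets have been used to construct rich lines in grids [20]. Products are formed by commutators, as in [2], [3], and stored bits are erased by recomputing them, as in [4].

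Finally, we apply the reduction to the fat polytopes of [14] and to deterministic Markov decision processes.

## 2. Tree labeling.

In this section we define the problem to be simulated and prove that it is sequential in the black-box model. Parallel algorithms run on a PRAM with words of logarithmic length. This includes arithmetic algorithms whose numbers have polynomial length, at the cost of a polylogarithmic factor in time.

Consider the complete ordered tree of arity $B\ge2$ and height $h\ge1$. It has $T=B^h$ leaves. A *context* for a node $v$ is a string with one bit for each left sibling of $v$ or of an ancestor of $v$. The bits are listed from the top down, and from left to right within a level.

DEFINITION 2.1. *Suppose that each leaf $v$ has a function $H_v$ from its contexts to $\{0,1\}$. For a leaf, put $\lambda(v,z)=H_v(z)$. For a node $v$ with children $v_1,\dots,v_B$, put*
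$$u_j=\lambda(v_j,\,zu_1\cdots u_{j-1})\quad(1\le j\le B),\qquad \lambda(v,z)=u_B .$$
*Tree labeling is the problem of computing $\lambda$ at the root, whose context is empty.*

The recursion reaches each node $v$ with exactly one context, its *true context* $z_v$. We call $\lambda(v,z_v)$ the *label* of $v$. The label of a node equals the label of its last leaf.

A node has at most $T^{(B-1)/\log B}$ contexts. Trying them all gives polylogarithmic time, but the exponent in the number of processors grows with $B$. The next theorem shows that little can be gained from black-box queries when this exponent is fixed. The counting step in its proof follows the analysis of game trees by Karp and Zhang [16].

THEOREM 2.2. *Fix $c,\varepsilon>0$, and let $B$ be sufficiently large. Let the functions $H_v$ be independent and uniformly random. An algorithm that makes at most $T^{1-\varepsilon}$ rounds of queries to them, with at most $T^c$ queries per round, outputs the label of the root with probability at most $1/2+1/T$.*

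*Proof.* We may assume that the algorithm is deterministic and makes $r\le T^{1-\varepsilon}$ rounds. Identify the leaves with $\{1,\dots,B\}^h$. The true context of $v=(i_1,\dots,i_h)$ consists of the labels of the leaves in
$$C(v)=\{(i_1,\dots,i_{k-1},j,B,\dots,B):\ 1\le k\le h,\ 1\le j<i_k\}.$$
Put $p=h\lceil(c+2)\log B\rceil$, and define
$$R_0=\emptyset,\qquad R_i=\{v:\ |C(v)\setminus R_{i-1}|\le p\}.$$
By induction these sets increase with $i$.

They are also closed downward in the coordinatewise order. Indeed, if $v'\le v$, matching the indices $(k,j)$ gives an injection from $C(v')$ to $C(v)$ that decreases no coordinate. If $R_{i-1}$ is closed downward, it follows that $|C(v')\setminus R_{i-1}|\le|C(v)\setminus R_{i-1}|$.

We next bound their growth. Call a node *open* if its last leaf is outside $R_{i-1}$. Let $v\in R_i\setminus R_{i-1}$. By downward closure, every node on the path from the root to $v$ is open. Let $a_k$ count the open left siblings of the node at depth $k$ on this path. The sequence $(a_1,\dots,a_h)$ determines $v$, and its sum is at most $p$. Hence, for large $B$,
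$$|R_i\setminus R_{i-1}|\le\binom{h+p}{h}\le\bigl(3(1+p/h)\bigr)^h<T^{\varepsilon}.$$
So $R_r$ omits some leaf, and therefore omits the last leaf.

Call a query in round $i$ *early* if it asks for $H_v(z_v)$ with $v\notin R_i$. Fix $i\le r+1$, and generate $H$ as follows. Take uniformly random tables $H'$ and independent random bits $b_v$ for $v\notin R_{i-1}$. Go through the leaves from left to right, and for each $v\notin R_{i-1}$ overwrite the entry at its true context with $b_v$. That context depends only on earlier leaves, so the resulting tables $H$ are uniformly random. Each $v\notin R_{i-1}$ has label $b_v$.

If no early query precedes round $i$, the algorithm has seen no overwritten entry. It then chooses the same queries in round $i$ as it would on $H'$. The queries chosen on $H'$ are independent of the bits $b_v$. For one of them to be early, it must match more than $p$ of these bits. Thus, for $i\le r$, the first early query occurs in round $i$ with probability at most $T^c2^{-p}\le T^{-2}$.

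Now take $i=r+1$. If there is no early query, the output equals the output on $H'$, which is independent of the label of the last leaf. The success probability is therefore at most $1/2+r/T^2$. □

In an explicit instance, each $H_v$ is given by an oblivious branching program of *size* $s$. Such a program has at most $s$ states and makes $s$ steps from a fixed initial state. Each step reads a prescribed context bit, or the constant 0, and changes the state according to a table for that step. The final state determines the output.

HYPOTHESIS 2.3. *For all $c,\varepsilon>0$ there are infinitely many $B$ with the following property. No algorithm with $O(T^c)$ processors and time $O(T^{1-\varepsilon})$ solves all explicit instances of tree labeling with arity $B$ and $s\le T^\varepsilon$.*

By Barrington's theorem [2], every Boolean circuit of bounded fan-in and depth $o(h)$ has such a program of size $T^{o(1)}$. So the hypothesis holds if some keyed hash function, of depth sublinear in the length of $(v,z)$, can play the part of the random oracle in Theorem 2.2. Refuting it would require a speedup for *all* such functions.

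## 3. Simulating tree labeling by monotone inequalities.

In this section $B$ is fixed, and constants hidden in $O(\cdot)$ depend only on $B$. For each node we construct a system that adds one of two prescribed numbers to its input, according to the label of the node. An internal node uses the systems of its children to write their labels into the input, and later to erase them. A child must therefore run correctly while the labels of its left siblings are stored in the number on which it operates.

We introduce a notation for acyclic systems in §3.1, and the Følner set in §3.2. The encoding of bits is described in §3.3. In §3.4 we show how to run a system underneath stored bits. The recursion is carried out in §3.5, and the lower bound is derived in §3.6.

### 3.1. Programs.

A *map* is an affine function of one variable with positive slope. Juxtaposition denotes composition. We write $\mathrm{Add}(\xi)$ for $x\mapsto x+\xi$, and $\mathrm{Mul}(\mu)$ for $x\mapsto\mu x$.

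DEFINITION 3.1. *A program of length $L$ consists of nonempty layers $0,\dots,L$ of wires. Layer $0$ has one wire, whose value is the input. Every other wire $w$ has a map $\varphi_w$ and a nonempty set of predecessors in the preceding layer. The argument of $w$ is the least value of a predecessor, and the value of $w$ is $\varphi_w$ applied to its argument. The output is the least value in layer $L$. The width is the largest size of a layer.*

Programs are composed by making every wire in the last layer of one a predecessor of every wire in layer 1 of the next.

The maps may depend on a context $z$, in a restricted way. The wires of each layer are partitioned into *classes*, and the layer must be of one of two kinds.

- A *fixed layer* has at most $D$ classes, and the map of a wire is determined by its class. The constant $D$ is chosen in §3.2.
- A *reading layer* has at most two classes and one designated bit of $z$. The map of a wire is determined by its class and the value of that bit.

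We write $P_z(y)$ for the output of program $P$ on input $y$ in context $z$.

### 3.2. An almost invariant set of maps.

Suppose that each of many wires has to try $M$ different maps. Giving each trial its own wire would multiply the width by $M$. The following lemma will let the trials share wires, so that the width only doubles.

Let $\Sigma$ be a set of size $M$. For $e\in\Sigma$ let $g_e(x)=a_ex+b_e$, where the $a_e$ and $b_e$ are indeterminates.

LEMMA 3.2. *There is a finite nonempty set $F$ of formal affine functions such that*
$$F^+=\{g_eq:\ e\in\Sigma,\ q\in F\}$$
*has at most $2|F|$ elements. The slope of each element of $F\cup F^+$ is a monomial in the $a_e$. Its intercept is a linear form in the $b_e$, whose coefficients are integer Laurent polynomials in the $a_e$.*

*Proof.* Put $\ell=4M$, $M'=M(\ell+1)^M$, and $\ell'=4M'$. For $I\in\mathbb Z^\Sigma$ write $a^I=\prod_e a_e^{I_e}$. Let $F$ consist of the functions
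$$q(x)=a^I\Bigl(x+\sum_{e\in\Sigma}\ \sum_{J\in\{0,\dots,\ell\}^\Sigma}n_{e,J}\,b_e\,a^{-J}\Bigr)$$
with integer parameters $0\le I_e<\ell$ and $0\le n_{e,J}<\ell'$. Different parameters give different functions.

The function $g_eq$ has the same form. Its exponent vector $I'$ is obtained by increasing $I_e$ by one, and the coefficient $n_{e,I'}$ also increases by one. Hence
$$|F^+|/|F|\le(1+1/\ell)^M(1+1/\ell')^{M'}\le\exp(1/2)<2.\qquad\square$$

Given a family of maps $f=(f_e)_{e\in\Sigma}$, let $q[f]$ be the map obtained from $q$ by substituting the slope and intercept of $f_e$ for $a_e$ and $b_e$. Then
$$p[f]\,q[f]^{-1}=f_e\qquad\text{whenever }p=g_eq. \tag{3.1}$$

We use the lemma for $\Sigma=\{0,1\}^j$ with $1\le j<B$. Let $D$ be twice the largest resulting value of $|F^+|$. Note that $|F|\le|F^+|$.

### 3.3. Storing bits in a number.

Put $\Lambda=(84B)^h(s+1)$; this will bound the length of every program. Let $\delta$ be the largest power of $1/2$ not exceeding $1/(K\Lambda)$. The hidden constants in §§3.3–3.5 do not depend on $K$, and we choose the constant $K\ge100$ large in terms of them. Define
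$$\sigma_k=\delta^{kB+1}\quad(0\le k\le h),\qquad \omega=\delta^2\sigma_h .$$
Number the leaves $1,\dots,T$ from left to right. If the leaves below $v$ are numbered $a,\dots,b$, put
$$\kappa(v)=\omega^a,\qquad\gamma(v)=\omega^b .$$
These are the coarsest and the finest scale belonging to the subtree of $v$.

Fix a node $v$ of depth $k<h$, with children $v_1,\dots,v_B$. Write $\gamma_i=\gamma(v_i)$ and $\eta_i=\delta^i\sigma_k$. For $1\le i<B$ and integers $0\le t\le\Lambda$, define
$$E^t_{i,0}(y)=y,\qquad E^t_{i,1}(y)=\frac{\gamma_i}{2}+(1-t\eta_i)\Bigl(\frac{\gamma_i}{2}+y\Bigr).$$
At $t=0$, a bit $b$ is stored by adding $b\gamma_i$. The *clock* $t$ records the distortion that the bit has suffered since then.

Now fix $1\le j<B$. For $d\in\{0,1\}^j$ and a vector of clocks $\tau=(\tau_1,\dots,\tau_j)$, put
$$A_d^\tau=E^{\tau_1}_{1,d_1}\cdots E^{\tau_j}_{j,d_j}.$$
We say that $A^\tau_d(y)$ *stores $d$ with remainder $y$*. The notation $\tau+1$ means that every clock is advanced by one.

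Put $\rho=\sigma_h\gamma_j$. Call a map *small* if its slope is within $\sigma_{k+1}$ of 1 and its intercept is at most $\delta\rho$ in absolute value. For $i\le j$, the definitions give
$$\Lambda\eta_i\le\delta,\qquad \sigma_{k+1}\le\delta\eta_i,\qquad \max(\rho,\gamma_{i+1})\le\delta\eta_i\gamma_i . \tag{3.2}$$

To apply a small map to the remainder, we guess the stored bits, decode, apply the map, and encode again with advanced clocks. The next lemma says that a wrong guess gives a result that is too large. It will therefore lose when a minimum is taken.

LEMMA 3.3. *Let $d,e\in\{0,1\}^j$ be different, let $\varphi$ be small, and let $|y|\le\rho$. If all clocks in $\tau$ are less than $\Lambda$, then*
$$A_e^{\tau+1}\,\varphi\,(A_e^\tau)^{-1}A_d^\tau(y)\ >\ A_d^{\tau+1}(\rho).$$

*Proof.* Let $i$ be the first position where $d$ and $e$ differ. The first $i-1$ factors cancel in $(A_e^\tau)^{-1}A_d^\tau$. The first $i-1$ factors of $A_e^{\tau+1}$ and of $A_d^{\tau+1}$ form the same increasing map, so we may delete them from both sides as well.

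Write $\eta,\gamma,t$ for $\eta_i,\gamma_i,\tau_i$, and let $\approx$ denote equality up to $O(\delta\eta\gamma)$. Let $Q_d^\tau$ be the product of factors $i+1,\dots,j$ of $A_d^\tau$, and define $Q^\tau_e$ likewise. By (3.2), all slopes involved are $1+O(\delta)$, and every map $Q$ has intercept $\approx0$. Thus $Q_d^\tau(y)\approx0$ and $Q_d^{\tau+1}(\rho)\approx0$.

Advancing the clocks changes the slope of $Q_e^\tau$ by a factor $1+O(\delta\eta)$. So the map $Q_e^{\tau+1}\varphi(Q_e^\tau)^{-1}$ has slope $1+O(\delta\eta)$ and intercept $\approx0$. It is applied to a number of size $O(\gamma)$, which it moves by $O(\delta\eta\gamma)$.

Consequently the left side minus the right side is
$$\approx\ E^{t+1}_{i,e_i}(E^t_{i,e_i})^{-1}E^t_{i,d_i}(0)-E^{t+1}_{i,d_i}(0).$$
This expression equals $\eta\gamma/2$ if $d_i=1$, and $\eta\gamma/(2(1-t\eta))$ if $d_i=0$. In both cases it exceeds the error when $K$ is large. □

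### 3.4. Running a program underneath stored bits.

We keep $v$ and $j$ fixed. The next lemma removes $j$ bits from the context of a program and obtains them from the input number instead. It is essential that the factors 21 and 2 do not depend on $j$ or $B$.

LEMMA 3.4. *Let $P$ be a program of length $L$ and width $W$, with context $zd$, where $d\in\{0,1\}^j$. Suppose that its maps are small in every context, and that $\tau_i+2L\le\Lambda$ for all $i$. There is a program $\widehat P$ with context $z$, of length $21L$ and width at most $2W+2D^2$, such that*
$$\widehat P_z\bigl(A_d^\tau(y)\bigr)=A_d^{\tau+2L}\bigl(P_{zd}(y)\bigr)$$
*for all $z$, all $d$, and $|y|\le\delta\rho$. All maps of $\widehat P$ have slope $1+O(\eta_1)$ and intercept $O(\gamma_1)$.*

*Proof.* On these inputs, every value in $P$ has absolute value at most $(1+\delta)^\Lambda(\Lambda+1)\delta\rho\le\rho$. We replace the layers of $P$ one at a time, advancing the clocks by two for each. To simplify notation, let $\tau$ denote the clocks at the start of the layer being replaced.

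*The replacement.* Take $F$ and $F^+$ from Lemma 3.2 with $\Sigma=\{0,1\}^j$. Duplicate wires until the size of each class is a multiple of $|F|$. This adds at most $D^2$ wires. Divide each class into *batches*, and index the wires of each batch by $F$.

Consider one batch, and let $\varphi_e$ be the map of its class in context $ze$. Define
$$f_e=A_e^{\tau+1}\varphi_e(A_e^\tau)^{-1},\qquad \tilde f_e=A_e^{\tau+1}(A_e^{\tau+2})^{-1}.$$
Replace the batch by the following four stages. The batches are placed side by side.

1. For each $q\in F$ there is a wire with map $q[f]^{-1}$. Its predecessors are the representatives of the predecessors of the original wire $q$.
2. For each $p\in F^+$ there is a wire with map $p[f]$. Its predecessors are the wires $q$ of stage 1 such that $p=g_eq$ for some $e$.
3. For each $p\in F^+$ there is a wire with map $p[\tilde f]^{-1}$. Its predecessor is wire $p$ of stage 2.
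4. For each $q\in F$ there is a wire with map $q[\tilde f]$. Its predecessors are the wires $g_eq$ of stage 3, for all $e\in\Sigma$.

Wire $q$ of stage 4 is the *representative* of the original wire $q$. The input wire represents itself. Each stage has at most $2(W+D^2)$ wires in total.

*Correctness.* Let $y_q$ be the argument of the original wire $q$ in context $zd$. By induction on the layers, wire $q$ of stage 1 has argument $A_d^\tau(y_q)$. Maps commute with minima, so by (3.1) wire $p$ of stage 2 has value
$$V_p=\min\{f_eA_d^\tau(y_q):\ e\in\Sigma,\ q\in F,\ p=g_eq\}.$$
By Lemma 3.3, each term with $e\ne d$ exceeds $A_d^{\tau+1}(\rho)$. There is at most one term with $e=d$. It equals $A_d^{\tau+1}\varphi_d(y_q)$, where $|\varphi_d(y_q)|\le\rho$. Therefore
$$V_p\ge A_d^{\tau+1}(-\rho)\quad(p\in F^+),\qquad V_{g_dq}=A_d^{\tau+1}\varphi_d(y_q)\quad(q\in F).$$

Again by (3.1), wire $q$ of stage 4 has value
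$$\min_{e\in\Sigma}\ A_e^{\tau+2}(A_e^{\tau+1})^{-1}(V_{g_eq}).$$
Apply Lemma 3.3 with clocks $\tau+1$, the identity map, and $y=-\rho$. By monotonicity, every term with $e\neq d$ exceeds $A_d^{\tau+2}(\rho)$. The minimum is thus attained at $e=d$, and equals $A_d^{\tau+2}\varphi_d(y_q)$. This completes the induction.

*The kinds of the new layers.* Stages 3 and 4 are fixed layers, since their maps depend only on $p$ or $q$. For stages 1 and 2 there are two cases.

Suppose first that the original layer reads a bit of $d$. It has at most two classes, and the families $f$ do not depend on $z$. So stages 1 and 2 are fixed layers with at most $2|F^+|\le D$ classes. We append 17 identity layers.

Otherwise the original layer is fixed or reads a bit of $z$. Then $\varphi_e(y)=\mu y+\xi$ does not depend on $e$. The maps in stages 1 and 2 depend both on $(\mu,\xi)$ and on the index of the wire, and we must separate these dependencies.

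Write $A_e^\tau(y)=Y_ey+X_e$, and put $\nu=1-\xi/\gamma_1$ and $f_e^0=A_e^{\tau+1}(A_e^\tau)^{-1}$. A direct computation gives
$$f_e=f_e^*\,\mathrm{Mul}(\mu),\qquad f_e^*=f_e^0\,\mathrm{Add}\bigl((1-\mu)X_e+(1-\nu)\gamma_1Y_e\bigr).$$
Insert a layer with map $\mathrm{Mul}(\mu)$ before stage 1, and use $f^*$ in place of $f$. The values $V_p$ do not change.

The families $f^*$ and $f^0$ have the same slopes, and the intercepts in Lemma 3.2 are linear in the $b_e$. Hence, for $p\in F\cup F^+$,
$$p[f^*]=\mathrm{Add}\bigl((1-\mu)\alpha_p\bigr)\ \mathrm{Add}\bigl((1-\nu)\beta_p\bigr)\ p[f^0],$$
where $\alpha_p,\beta_p=O(\gamma_1)$ do not depend on $\mu$ or $\nu$. Now use the identity
$$\mathrm{Add}\bigl((1-\mu)\alpha\bigr)=\mathrm{Add}(\alpha)\,\mathrm{Mul}(\mu)\,\mathrm{Add}(-\alpha)\,\mathrm{Mul}(1/\mu)$$
and the same identity for $\nu$. They express $p[f^*]$, and hence its inverse, as a product of nine maps. Each factor depends only on $p$, or only on $(\mu,\xi)$.

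Split each of stages 1 and 2 into nine layers accordingly. A layer whose maps depend only on $p$ is fixed. A layer whose maps depend only on $(\mu,\xi)$ inherits the classes and the kind of the original layer. The total number of layers is $1+9+9+2=21$.

*The size of the maps.* The maps $f_e$, $\tilde f_e$, and $f_e^0$ have slope $1+O(\eta_1)$ and intercept $O(\gamma_1)$. These bounds survive inversion and substitution into the finitely many expressions of Lemma 3.2. Finally, $\mu$ and $\nu$ are within $\eta_1$ of 1. □

### 3.5. The recursion.

Writing a bit and later erasing it leaves the remainder multiplied by a factor that depends on the bit. We cancel this dependence by repeating the process with the complementary bit.

LEMMA 3.5. *Let $v$ be a node of depth $k$, and let $|c_0|,|c_1|\le\gamma(v)$. There is a program $P[v;c_0,c_1]$ whose output, in every context $z$ for $v$ and on every input $|y|\le2\gamma(v)$, is*
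$$y+c_{\lambda(v,z)}.$$
*Its slopes are within $\sigma_k$ of $1$, and its intercepts are at most $\kappa(v)/\delta$ in absolute value. Its length $L_k$ is the same for all such $v,c_0,c_1$, and is at most $(84B)^{h-k}(s+1)$. Its width is at most $2^{h-k}(2s+2D^2)-2D^2$.*

*Proof.* Suppose first that $v$ is a leaf. For each step of its branching program, create a layer with one wire for each pair consisting of a state and a guessed value of the bit being read. The predecessors of a wire are the wires whose transitions lead to its state. Omit the states that no sequence of guesses reaches. The map of a wire is the identity if its guess is correct, and $\mathrm{Add}(3\gamma(v))$ otherwise. The two guesses form the classes.

A last layer has a wire with map $\mathrm{Add}(c_b)$ for each reachable output $b$. Its predecessors are the wires leading to that output. The correct sequence of guesses gives $y+c_{H_v(z)}$, and every other sequence gives at least $y+2\gamma(v)$. The program has length $s+1$ and width at most $2s$, as required.

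Now let $v$ be internal, and let $u_1,\dots,u_B$ be as in Definition 2.1. To *run a program under $j$ bits* means to transform it by Lemma 3.4, using the current clocks. For $j=0$ the program is left unchanged.

We make two passes. The stored bits are $d_i=u_i$ in the first pass and $d_i=1-u_i$ in the second. In the second pass, the two cases of every layer that reads some $u_i$ are interchanged, so that it reads $d_i$ instead. A pass has three parts.

1. For $i=1,\dots,B-1$, run the program of $v_i$ under $i-1$ bits, with its two constants chosen so that it adds $d_i\gamma_i$. Since $y+d_i\gamma_i=E^0_{i,d_i}(y)$, the number now stores $d_1\cdots d_i$ with the old remainder. The new clock starts at 0.
2. In the first pass, run $P[v_B;c_0,c_1]$ under $B-1$ bits. In the second pass, run $L_{k+1}$ identity layers under $B-1$ bits.
3. For $i=B-1,\dots,1$, let $t_i$ be the current value of clock $i$, and let $y'$ be the current remainder. Regard the number as storing only $d_1\cdots d_{i-1}$, with remainder
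$$E^{t_i}_{i,d_i}(y')=d_i\gamma_i(1-t_i\eta_i/2)+(1-t_i\eta_i)^{d_i}y'.$$
Run the program of $v_i$ under $i-1$ bits, with its constants chosen so that it subtracts the first term.

The numbers $t_i$ depend only on the lengths of the programs. They are therefore independent of $z$ and equal in the two passes. The first pass turns $y$ into
$$(y+c_{u_B})\prod_{i<B}(1-t_i\eta_i)^{u_i}.$$
The second multiplies this by $\prod_{i<B}(1-t_i\eta_i)^{1-u_i}$. The result is $\pi(y+c_{u_B})$, where $\pi=\prod_{i<B}(1-t_i\eta_i)$ is a constant. We finish with a single wire whose map is $\mathrm{Mul}(1/\pi)$.

We check that these calls are permitted. The remainder below all currently stored bits never exceeds $3\gamma(v)$ in absolute value. For $i<B$ we have $\gamma(v)\le\omega\gamma_i$. So each call to $v_i$ has input at most $2\gamma_i$ and constants at most $\gamma_i$ in absolute value. The call to $v_B$ has the original input and constants, and $\gamma_B=\gamma(v)$. The inductive hypothesis therefore applies.

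For a run under $j\ge1$ bits, the input is at most $3\omega\gamma_j\le\delta\rho$ in absolute value. The maps are small, because
$$\kappa(v_{j+1})/\delta=\omega\gamma_j/\delta=\delta\rho .$$
No clock exceeds $4BL_{k+1}\le\Lambda$. So Lemma 3.4 applies as well.

It remains to check the bounds. The maps produced by Lemma 3.4 have slope $1+O(\delta\sigma_k)$ and intercept $O(\gamma_1)$, where $\gamma_1\le\kappa(v)$. Also $1/\pi=1+O(\Lambda\delta\sigma_k)$. These meet the required bounds when $K$ is large. The untransformed calls to $v_1$ meet them because $\kappa(v_1)=\kappa(v)$. The length satisfies
$$L_k\le21(4B-2)L_{k+1}+1\le84B\,L_{k+1},$$
and the bound on the width follows from Lemma 3.4. □

### 3.6. The lower bound.

At the root the context is empty, so the program is an ordinary system of inequalities.

THEOREM 3.6. *Fix $B\ge2$. Every explicit instance of tree labeling with $T$ leaves and programs of size $s\le T$ can be transformed into an acyclic monotone system that is feasible if and only if the root has label $1$. The system has*
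$$O\bigl(T^{1+9/\log B}s^3\bigr)$$
*variables and inequalities, and its coefficients are rationals of $O(T\log^3T)$ bits. The transformation takes $(\log T)^{O(1)}$ time on $O(T^{a})$ processors, where $a$ does not depend on $B$.*

*Proof.* Put $\gamma=\omega^T$, and take the program $P[\mathrm{root};0,\gamma]$. Its last layer has one wire. On input 0 its output is $\gamma$ times the label of the root. Introduce a variable $x_w$ for each wire, and impose
$$x_{\rm in}\le0,\qquad x_w\le\varphi_w(x_{w'})\ \text{ for each predecessor } w' \text{ of } w,\qquad x_{\rm out}\ge\gamma/2. \tag{3.3}$$
The values of the wires satisfy all these inequalities except possibly the last. By induction on the layers, they bound every solution from above. Hence (3.3) is feasible exactly when the label is 1.

The length is at most $\Lambda$ and the width is $O(2^hs)$. So there are $O(\Lambda4^hs^2)=O(336^hTs^3)$ variables and inequalities, and $336^h\le T^{9/\log B}$.

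Put $b=T\log^2T$. Since $\log(1/\omega)=O(\log^2T)$, all scales, clocks, and constants in §3.5 have $O(b)$ bits. A map created in Lemma 3.4 arises in one of three ways.

- It is computed from these parameters alone by $O(1)$ operations.
- It is $\mathrm{Mul}(\mu^{\pm1})$ or $\mathrm{Mul}(\nu^{\pm1})$. Its numerator and denominator then have at most $O(b)$ more bits than the longest integer describing the old map.
- It is computed by $O(1)$ operations from the parameters and the maps of a reading layer, and it belongs to a fixed layer.

Fixed layers give rise only to fixed layers, so the third case occurs at most once in the history of a map. All coefficients therefore have $O(hb)$ bits.

The lengths and clocks depend only on $B$, $h$, and $s$. Thus the constants of all $O((4B)^h)$ recursive calls can be computed in advance. The programs are then assembled from the leaves upward in $h$ phases. Within a phase all layers are treated independently, by sorting wires into batches and performing $O(1)$ arithmetic operations per wire. The total size of all objects is $O(T^{a'})$ for an absolute constant $a'$, which gives the last assertion. □

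THEOREM 3.7. *Assume Hypothesis 2.3, and let $\varepsilon>0$. No algorithm with $N^{O(1)}$ processors decides feasibility of systems with two variables per inequality in time $(n+m)^{1-\varepsilon}(\log N)^{O(1)}$, or in time $O(N^{1/2-\varepsilon})$. This holds even for acyclic monotone systems.*

*Proof.* Suppose that such an algorithm exists. We may assume $\varepsilon<1/2$. Put $\varepsilon'=\varepsilon/10$, and take any $B$ with $9/\log B\le\varepsilon'$. For $s\le T^{\varepsilon'}$, Theorem 3.6 gives
$$n+m=O(T^{1+4\varepsilon'}),\qquad N=O(T^{2+5\varepsilon'}).$$
Either running time is then $O(T^{1-\varepsilon'})$. The number of processors is $O(T^c)$, with $c$ independent of $B$. Since this holds for all sufficiently large $B$, it contradicts the hypothesis. □

REMARK 3.1. *Without its last inequality, system (3.3) is always feasible, and the question becomes whether $\gamma/2$ exceeds the largest feasible value of $x_{\rm out}$. So Theorem 3.7 applies already to a single location query of the kind used in [1], [8], [14], [18].*

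REMARK 3.2. *The reduction is deterministic. The randomized and nonuniform versions of the hypothesis therefore give the corresponding versions of the theorem. The constant $D$ is triply exponential in $B$, and the proof does not determine the best time attainable with $n^{\alpha\log n}$ processors for small $\alpha>0$.*

## 4. Fat polytopes and Markov decision processes.

This section gives two applications of the reduction.

Hochbaum and Naor [14] call a polytope *fat* if it contains a ball circumscribing a unit cube. Such a polytope contains an integer point, and they identify fat polytopes by solving one linear system. The next theorem shows that, under the hypothesis, this test remains sequential even when the only alternative is an empty polytope.

THEOREM 4.1. *Assume Hypothesis 2.3, and let $\varepsilon>0$. No algorithm with $N^{O(1)}$ processors and time $n^{1-\varepsilon}(\log N)^{O(1)}$ distinguishes monotone systems that define a fat polytope from monotone systems with no real solution.*

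*Proof.* Let $L$ be the length of the program in Theorem 3.6, and let $x_w^*$ be the value of wire $w$ on input 0. By Lemma 3.5, all slopes are less than 2 and $|x_w^*|\le1$. Multiply every constant term in (3.3) by $U=4^{L+2}n/\gamma$, and add the bounds $x_w\ge-2U$. The resulting polyhedron is bounded, and it is empty if the root has label 0.

If the label is 1, assign $x_w=Ux_w^*-4^{t+1}n$ to each wire $w$ of layer $t$. An inequality between layers $t-1$ and $t$ has slack at least $4^{t+1}n-2\cdot4^tn\ge4n$. Each bound on a single variable also has slack at least $4n$. Every normal vector has length less than 3, so the polytope contains a ball of radius $n$ and is fat.

The coefficients have grown by $O(L+T\log^2T)$ bits. The proof of Theorem 3.7 now applies. □

In a deterministic Markov decision process, each action has a cost, a successor state, and a discount in $(0,1)$. The value of a state is the minimum, over its actions, of the cost plus the discounted value of the successor. When all discounts are equal, the problem is in NC [22]. Under the hypothesis, a slight variation among the discounts raises the parallel time to almost linear.

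THEOREM 4.2. *Assume Hypothesis 2.3, and let $\varepsilon>0$. No algorithm with $N^{O(1)}$ processors and time $n^{1-\varepsilon}(\log N)^{O(1)}$ decides whether a given state of an $n$-state deterministic Markov decision process has positive value. This holds even if all discounts lie in $[0.49,0.51]$.*

*Proof.* Take as states the wires of the program in Theorem 3.6. The input wire has a loop of cost 0 and discount $1/2$. A wire of layer $t$ with map $x\mapsto\mu x+\xi$ has one action leading to each of its predecessors, with cost $2^{-t}\xi$ and discount $\mu/2$. Since $|\mu-1|\le\delta\le1/100$, the discounts lie in the stated range.

By induction on the layers, a wire $w$ of layer $t$ has value $2^{-t}x_w^*$ in this process. The output wire therefore has positive value exactly when the root has label 1. The coefficients have grown by $O(L)$ bits, and the proof of Theorem 3.7 applies. □

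## REFERENCES

[1] B. Aspvall and Y. Shiloach, *A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality*, SIAM J. Comput., 9 (1980), pp. 827–845.

[2] D. A. Barrington, *Bounded-width polynomial-size branching programs recognize exactly those languages in* NC¹, J. Comput. System Sci., 38 (1989), pp. 150–164.

[3] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput., 21 (1992), pp. 54–58.

[4] C. H. Bennett, *Time/space trade-offs for reversible computation*, SIAM J. Comput., 18 (1989), pp. 766–776.

[5] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, *Computing with a full memory: Catalytic space*, Proceedings of the 46th ACM Symposium on Theory of Computing, 2014, pp. 857–866.

[6] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

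[7] B. Cohen and K. Pietrzak, *Simple proofs of sequential work*, Advances in Cryptology, EUROCRYPT 2018, pp. 451–467.

[8] E. Cohen and N. Megiddo, *Improved algorithms for linear inequalities with two variables per inequality*, SIAM J. Comput., 23 (1994), pp. 1313–1347.

[9] A. Condon, *A theory of strict P-completeness*, Comput. Complexity, 4 (1994), pp. 220–241.

[10] E. Følner, *On groups with full Banach mean value*, Math. Scand., 3 (1955), pp. 243–254.

[11] L. Foschini, J. Hershberger, and S. Suri, *On the complexity of time-dependent shortest paths*, Algorithmica, 68 (2014), pp. 1075–1097.

[12] K. Gajjar and J. Radhakrishnan, *Parametric shortest paths in planar graphs*, Proceedings of the 60th IEEE Symposium on Foundations of Computer Science, 2019; arXiv:1811.05115.

[13] R. Greenlaw, H. J. Hoover, and W. L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press, New York, 1995.

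[14] D. S. Hochbaum and J. Naor, *Simple and fast algorithms for linear and integer programs with two variables per inequality*, SIAM J. Comput., 23 (1994), pp. 1179–1192.

[15] A. Karczmarz, *Improved strongly polynomial algorithms for deterministic MDPs, 2VPI feasibility, and discounted all-pairs shortest paths*, Proceedings of the ACM-SIAM Symposium on Discrete Algorithms, 2022; arXiv:2110.15070.

[16] R. M. Karp and Y. Zhang, *On parallel evaluation of game trees*, J. Assoc. Comput. Mach., 45 (1998), pp. 1050–1075.

[17] G. S. Lueker, N. Megiddo, and V. Ramachandran, *Linear programming with two variables per inequality in poly-log time*, SIAM J. Comput., 19 (1990), pp. 1000–1010.

[18] N. Megiddo, *Towards a genuinely polynomial algorithm for linear programming*, SIAM J. Comput., 12 (1983), pp. 347–353.

[19] K. Mulmuley and P. Shah, *A lower bound for the shortest path problem*, J. Comput. System Sci., 63 (2001), pp. 253–267.

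[20] B. Murphy, *Upper and lower bounds for rich lines in grids*, Amer. J. Math., 143 (2021), pp. 577–611.

[21] C. G. Nelson, *An $n^{\log n}$ algorithm for the two-variable-per-constraint linear programming satisfiability problem*, Technical Report AIM-319, Stanford University, 1978.

[22] C. H. Papadimitriou and J. N. Tsitsiklis, *The complexity of Markov decision processes*, Math. Oper. Res., 12 (1987), pp. 441–450.

[23] R. Shostak, *Deciding linear inequalities by computing loop residues*, J. Assoc. Comput. Mach., 28 (1981), pp. 769–779.
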